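\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb R}
\def\HX{\mathcal H_X}
\def\HY{\mathcal H_Y}
\def\G{\mathcal G_{Y|X}}
\def\X{\mathcal X}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ran{\mathrm{ran}}
\def\cran{\overline{\mathrm{ran}}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\hs{_{\mathrm{HS}}}
\def\indep{\perp\!\!\!\perp}

\title{On Root-$n$ and Rank-Free Convergence Rates of Generalized Sliced Inverse Regression for Nonlinear Sufficient Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

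\begin{document}
\maketitle

\begin{abstract}
For Generalized Sliced Inverse Regression (GSIR), \citet{choi} obtained a convergence rate approaching $n^{-1/3}$. Their sufficient predictors are shown to generate the central $\sigma$-field when that $\sigma$-field is complete and the regression operator has finite rank. We prove that under these two conditions one refitting step improves the rate, in the same norm, to $n^{-\min(\beta,1/2)}$, where $\beta$ is the smoothness index. No eigenvalue decay condition is needed. The new rate is minimax optimal, and for every $\beta$ it is strictly faster than the optimal rate of kernel regression. For $\beta\ge1/2$ the estimator is asymptotically normal, and under eigenvalue decay the span of the predictors converges at a rate that can approach $n^{-1}$. The reason is that the two conditions force the central $\sigma$-field to be a finite partition, which also means that they exclude standard regression models. To cover such models we remove both conditions. When the conditional distribution of the response has a regular $d$-dimensional parametrization, we construct exactly $d$ predictors that converge to generators of the central $\sigma$-field at the kernel regression rate, and we show that the exponent cannot be improved.
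\end{abstract}

\textbf{Keywords}: sufficient dimension reduction, Generalized Sliced Inverse Regression, completeness, regression operator, minimax rate, asymptotic normality

\section{Introduction}

Sufficient dimension reduction (SDR) replaces a predictor $X$ by a few functions of it without changing the conditional distribution of the response $Y$. The linear theory began with sliced inverse regression \citep{li91}; see \citet{li18} for an account. In nonlinear SDR one looks for functions $f_1,\dots,f_d$ such that
\[
Y\indep X\mid f_1(X),\dots,f_d(X).
\]
What can be identified is the smallest sufficient sub-$\sigma$-field of $\sigma(X)$, the central $\sigma$-field $\G$. Generalized Sliced Inverse Regression (GSIR), due to \citet{lee}, estimates generators of $\G$ from the range of a regression operator $R$ between two reproducing kernel Hilbert spaces (RKHS).

The first convergence rate for GSIR, at best $n^{-1/4}$, was given by \citet{lisong}. \citet[Theorems 3.4--3.7]{choi} sharpened it. Suppose that $R$ has rank $d$ and smoothness index $\beta>0$, and that the covariance operator of $X$ has eigenvalues of order $j^{-\alpha}$ with $\alpha>1$. Writing $b=\beta\wedge1$, their optimized rate for $R$ and for the sufficient predictors is
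\begin{equation}\label{eq:old}
n^{-\alpha b/(2\alpha b+\alpha+1)}\ \text{ if }\beta>\frac{\alpha-1}{2\alpha},
\qquad n^{-\beta/2}\ \text{ otherwise.}
\end{equation}
This is always slower than $n^{-1/3}$. The exponent matters in applications, for instance in the conditions for valid causal inference in \citet{causal}.

A stronger benchmark comes from kernel regression, where spectral regularization attains
\begin{equation}\label{eq:rho}
\rho_n=n^{-\alpha\beta/(2\alpha\beta+\alpha+1)}
\end{equation}
in the RKHS norm, and where this rate is minimax optimal. See \citet{bm} for scalar responses, and \citet{zli} and \citet{meunier} for conditional mean embeddings and vector-valued responses. The rates \eqref{eq:old} and \eqref{eq:rho} agree for $(\alpha-1)/(2\alpha)\le\beta\le1$, and \eqref{eq:rho} is faster elsewhere. To go beyond $\rho_n$ one must use structure that a general regression problem does not have.

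We find such structure in completeness of $\G$. \citet{choi} do not need completeness for the bound \eqref{eq:old}, but they assume it to conclude that the limits of their predictors generate $\G$. We observe that if $R$ has rank $d$, then $\G$ is complete exactly when it is generated by a partition into $d+1$ cells. A preliminary GSIR fit finds the cells without error. Averaging within cells then leaves only a parametric amount of noise, so that GSIR can be refitted with no regularization. Our main result is that the refitted operator and its sufficient predictors converge at the rate
\begin{equation}\label{eq:new}
n^{-(\beta\wedge1/2)}.
\end{equation}
This is strictly faster than both \eqref{eq:old} and \eqref{eq:rho} for all $\alpha$ and $\beta$. The procedure uses neither parameter, and \eqref{eq:new} holds without eigenvalue decay. We also prove asymptotic normality for $\beta\ge1/2$, a faster rate for $\ran(R)$, and matching lower bounds. If completeness fails, the procedure detects this and returns ordinary GSIR.

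The same observation shows that finite rank and completeness together are restrictive, since they force the support of $X$ to be disconnected. In the model $Y=f(X)+e$ with normal errors, a nonconstant smooth $f$ and a connected support, $\G$ is complete and $R$ has infinite rank. Our second result therefore dispenses with finite rank, completeness and eigenvalue gaps. Under a regularity condition that is weaker than the rank condition, we construct exactly $d$ predictors that converge at the rate $\rho_n$ to generators of $\G$. Here the exponent is the known one from regression. What is new is that it is attained by $d$ generators when the rank is infinite, and that the freedom to choose the generators does not improve it.

Section \ref{sec:back} sets up the regression operator and describes the complete finite-rank case. Section \ref{sec:root} treats refitted GSIR, and Section \ref{sec:free} removes the rank condition. Section \ref{sec:fun} covers functional data and Section \ref{sec:con} concludes. The proofs are collected in the Appendix.

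\section{Background on regression operators and GSIR}\label{sec:back}

\subsection{Notation}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, which takes values in a product $\Omega_X\times\Omega_Y$ of subsets of Euclidean spaces. Let $\X\subseteq\Omega_X$ be the support of $P_X$. The kernels $\kappa_X,\kappa_Y$ have RKHSs $\HX,\HY$ and feature maps $\Phi(x)=\kappa_X(\cdot,x)$, $\Psi(y)=\kappa_Y(\cdot,y)$. We write $\|\cdot\|$ for Hilbert space norms and operator norms, $\|\cdot\|\hs$ for the Hilbert--Schmidt norm, and $|\cdot|$ for the Euclidean norm. Further, $(u\otimes v)g=\langle v,g\rangle u$, and $A^\dagger$ is the Moore--Penrose inverse of $A$. All $\sigma$-fields are compared up to null sets.

\subsection{Regression operator}

\begin{assumption}\label{a:dense}
$\HX$ and $\HY$ are dense modulo constants in $L_2(P_X)$ and $L_2(P_Y)$.
\end{assumption}

\begin{assumption}\label{a:bdd}
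The kernels are continuous and bounded. They are scaled so that $\|\Phi\|\le1$ and $\|\Psi\|\le1$.
\end{assumption}

Both RKHSs are then separable. Put $\mu_X=E\Phi(X)$, $\mu_Y=E\Psi(Y)$ and
\[
\Sigma=E[\{\Phi(X)-\mu_X\}\otimes\{\Phi(X)-\mu_X\}],\qquad
\Sigma_{XY}=E[\{\Phi(X)-\mu_X\}\otimes\{\Psi(Y)-\mu_Y\}].
\]
Hats denote the sample versions. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ sum to at most one.

\begin{assumption}\label{a:beta}
$\Sigma_{XY}=\Sigma^{1+\beta}S$ for some $\beta>0$ and some bounded $S:\HY\to\HX$.
\end{assumption}

The regression operator $R=\Sigma^\dagger\Sigma_{XY}=\Sigma^\beta S$ is then bounded. Assumptions \ref{a:dense}--\ref{a:beta} are in force throughout. The next two are used only where stated.

\begin{assumption}\label{a:rank}
$R$ has rank $d$, where $1\le d<\infty$.
\end{assumption}

\begin{assumption}\label{a:alpha}
$\lambda_j=O(j^{-\alpha})$ for some $\alpha>1$.
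\end{assumption}

All five assumptions are made by \citet{choi}, the last with a matching lower bound. As in that paper, $d$ is taken as known. Define the continuous functions
\[
m(x)=\mu_Y+R^*\{\Phi(x)-\mu_X\},\qquad D(x,x')=\|m(x)-m(x')\|.
\]

\begin{lemma}\label{lem:m}
We have $E\{\Psi(Y)\mid X\}=m(X)$ and $\G=\sigma\{m(X)\}$.
\end{lemma}

The first identity is Lemma 2.3 of \citet{choi}. The second is the familiar fact that the conditional distribution is minimal sufficient; see \citet{lee} and \citet{relative} for the relation between $\G$ and $\ran(R)$.

\subsection{Completeness and the rank condition}

The $\sigma$-field $\G$ is \emph{complete} if every square-integrable, $\G$-measurable $W$ with $E(W\mid Y)=0$ vanishes almost surely.

\begin{proposition}\label{prop:part}
Under Assumption \ref{a:rank}, the set $m(\X)$ has at least $d+1$ points. It has exactly $d+1$ points if and only if $\G$ is complete. In that case, denote the points by $m_0,\dots,m_d$, and put $A_l=\{x\in\X:m(x)=m_l\}$ and $\pi_l=P(X\in A_l)>0$. Then there are $u_0,\dots,u_d\in\ran(R)$ such that
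\begin{equation}\label{eq:rep}
u_l-Eu_l(X)=1_{A_l}-\pi_l\ \text{ on }\X,\qquad R=\sum_{l=0}^d u_l\otimes m_l.
\end{equation}
\end{proposition}

Thus in the complete finite-rank case, $X$ determines an unobserved class, and $Y$ depends on $X$ only through that class. Classification of separated classes with noisy labels is of this form. We give one example with finite rank and one with infinite rank. Both are verified in Appendix \ref{app:back}.

\begin{example}\label{ex:sphere}
Let $\Omega_X$ be a union of $d+1$ concentric spheres, each of positive probability, with $X$ uniform on each. Let $\kappa_X$ be a Laplace or Gaussian kernel, and let $\kappa_Y$ satisfy Assumptions \ref{a:dense} and \ref{a:bdd}. Suppose that the law of $Y$ given $X$ depends only on the sphere, and that these $d+1$ laws are linearly independent. Then $\G$ is complete, and Assumptions \ref{a:dense}--\ref{a:rank} hold for every $\beta$.
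\end{example}

\begin{example}\label{ex:add}
Let $X$ be uniform on $[0,1]^p$, and let $\kappa_X(x,x')$ be proportional to
\[
\sum_{k\in\mathbb Z^p}(1+|k|^2)^{-s}\cos\{2\pi k^\top(x-x')\}
\]
for an integer $s>p/2$. Then $\HX$ is the periodic Sobolev space $H^s$. Let $\kappa_Y(y,y')=e^{-(y-y')^2/2}$ and $Y=f(X)+e$, where $e\sim N(0,1)$ is independent of $X$, and $f\in H^r$ is nonconstant with $r=s(1+2\beta)$. Then Assumptions \ref{a:dense}--\ref{a:beta} and \ref{a:alpha} hold with $\alpha=2s/p$, the $\sigma$-field $\G=\sigma\{f(X)\}$ is complete, and $R$ has infinite rank.
\end{example}

\section{Convergence rate of refitted GSIR}\label{sec:root}

\subsection{Convergence rate of the refitted regression operator}

Ordinary GSIR is based on $\wh R_\epsilon=(\wh\Sigma+\epsilon I)^{-1}\wh\Sigma_{XY}$. Let $\wh R$ denote this estimator with $\epsilon=n^{-1/4}$, and set
\[
\wh D(x,x')=\|\wh R^*\{\Phi(x)-\Phi(x')\}\|,\qquad \tau_n=1/\log n.
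\]
From this preliminary fit we need only a crude bound, of the kind proved by \citet{lisong}.

\begin{lemma}\label{lem:pilot}
$E\sup_{x,x'}|\wh D(x,x')-D(x,x')|\le 8(1+\|S\|)\,n^{-(\beta\wedge1)/4}$.
\end{lemma}

The refitted estimator $\wt R$ is defined in three steps.
\begin{enumerate}
\item Write $i\sim j$ if $\wh D(X_i,X_j)\le\tau_n$. Unless $\sim$ is an equivalence relation with exactly $d+1$ classes, stop and return $\wt R=\wh R_{\epsilon_n}$, with any desired $\epsilon_n$.
\item Number the classes $0,\dots,d$. Let $\wh m_l$ be the average of $\Psi(Y_i)$ over class $l$. For $x\in\Omega_X$, let $\wh\ell(x)$ be the class of the first sample point that minimizes $\wh D(x,X_i)$.
\item Return
\begin{equation}\label{eq:refit}
\wt R=\wh\Sigma^\dagger\,\frac1n\sum_{i=1}^n\{\Phi(X_i)-\wh\mu_X\}\otimes\wh m_{\wh\ell(X_i)}.
\end{equation}
\end{enumerate}
Step 3 requires one pseudoinverse of the centered Gram matrix. Steps 1 and 2 are related to learning under the cluster assumption \citep{rigollet}. Here, however, the clusters are a consequence of completeness, and they are found from the fitted conditional distributions rather than from the density of $X$.

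Let $\Pi_n$ be the orthogonal projection onto $\ran(\wh\Sigma)$. When the classes coincide with the cells, \eqref{eq:refit} reduces to $\sum_l\Pi_nu_l\otimes\wh m_l$. The noise in $\wh m_l$ is therefore not amplified by $\wh\Sigma^\dagger$. What remains is the error of $\Pi_n$, which we bound next. Put
\begin{equation}\label{eq:sn}
s_n=\begin{cases}
n^{-\beta},&0<\beta\le1/2,\\
n^{-\beta+(\beta-1/2)/\alpha},&1/2<\beta\le1,\\
n^{-1+1/(2\alpha)},&\beta>1.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:proj}
Let $u=\Sigma^\beta w$, $n\ge4$, and $e_n(u)=E\|(I-\Pi_n)u\|^2$.
\begin{enumerate}
\item[(i)] $e_n(u)\le(16/n)^{2\beta\wedge1}\|w\|^2$.
\item[(ii)] If $\beta\ge1/2$, then $e_n(u)=o(n^{-1})$.
\item[(iii)] If $\lambda_j\le Lj^{-\alpha}$ for all $j$, with $\alpha>1$, then $e_n(u)\le Cs_n^2\|w\|^2$, where $C$ depends only on $\alpha$ and $L$.
\end{enumerate}
\end{lemma}

The proof combines Maurey's sampling argument \citep{pisier} with the idea of using orthogonality twice, which underlies superconvergence of kernel interpolation \citep{schaback,karvonen}. \citet{long} obtain rates for noiseless kernel regression in terms of a refined notion of degrees of freedom. Lemma \ref{lem:proj} places no condition on the eigenfunctions and loses no logarithm.

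We can now state the main theorem. In the complete case, let $\ell_i$ be the index of the cell containing $X_i$, and let $U_i=\Psi(Y_i)-m(X_i)$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:dense}--\ref{a:rank} hold. If $\G$ is not complete, then $P(\wt R=\wh R_{\epsilon_n})\to1$. If $\G$ is complete, then the following statements hold.
\begin{enumerate}
\item[(i)] With probability tending to one, the level sets of $\wh\ell$ on $\X$ are exactly $A_0,\dots,A_d$.
\item[(ii)] $\|\wt R-R\|\hs=O_p(n^{-(\beta\wedge1/2)})$.
\item[(iii)] If $\beta\ge1/2$, then, in the Hilbert--Schmidt norm,
\[
\sqrt n(\wt R-R)=\frac1{\sqrt n}\sum_{i=1}^n\pi_{\ell_i}^{-1}u_{\ell_i}\otimes U_i+o_p(1)
\ \xrightarrow{\ d\ }\ Z=\sum_{l=0}^d\pi_l^{-1/2}u_l\otimes Z_l.
\]
Here the $Z_l$ are independent centered Gaussian elements of $\HY$ with covariance operators $\cov\{\Psi(Y)\mid X\in A_l\}$.
\end{enumerate}
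\end{theorem}

With $\epsilon_n$ chosen as in \citet{choi}, the estimator $\wt R$ thus attains \eqref{eq:old} at every distribution covered there, and a strictly faster rate at every complete one. Part (i) says that $\G$ itself is recovered exactly. The limit in (iii) is that of the oracle $\sum_lu_l\otimes\wh m_l$, which knows the cells and the functions $u_l$.

\subsection{Convergence rate of the sufficient predictors}

The GSIR-I predictors are the unit eigenfunctions $\phi_1,\dots,\phi_d$ of $M=RR^*$, with eigenvalues $\mu_1\ge\dots\ge\mu_d>0$. Let $\wt\phi_j$ be the corresponding eigenfunctions of $\wt R\wt R^*$. Let $P_R$ and $P_{\wt R}$ be the projections onto $\ran(R)$ and $\ran(\wt R)$.

The GSIR-II predictors are $\eta_j=(\Sigma^{1/2})^\dagger\psi_j$, where the $\psi_j$ are the leading unit eigenfunctions of $\Sigma^{1/2}RR^*\Sigma^{1/2}$. By the singular value decomposition of $\Sigma^{1/2}R$, we have $\eta_j=\nu_j^{-1/2}Rv_j$, where $(\nu_j,v_j)$ are the leading eigenpairs of $\Gamma=R^*\Sigma R=\cov\{m(X)\}$. Let $(\wt\nu_j,\wt v_j)$ be those of the sample covariance operator $\wt\Gamma$ of the $\wh m_{\wh\ell(X_i)}$. Define
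\[
\wt\eta_j=\wt\nu_j^{-1/2}\wt R\wt v_j,\qquad
\bar\eta_j(x)=\wt\nu_j^{-1/2}\langle\wt v_j,\wh m_{\wh\ell(x)}-\wh\mu_Y\rangle.
\]
The signs of the estimated eigenvectors are aligned with those of their targets.

\begin{corollary}\label{cor:pred}
Suppose that Assumptions \ref{a:dense}--\ref{a:rank} hold and that $\G$ is complete.
\begin{enumerate}
\item[(i)] $\|P_{\wt R}-P_R\|=O_p(n^{-(\beta\wedge1/2)})$. Under Assumption \ref{a:alpha}, $\|P_{\wt R}-P_R\|=O_p(s_n)$.
\item[(ii)] If the $\mu_j$ are distinct, then $\|\wt\phi_j-\phi_j\|=O_p(n^{-(\beta\wedge1/2)})$. If also $\beta\ge1/2$, then
\[
\sqrt n(\wt\phi_j-\phi_j)\xrightarrow{\ d\ }(\mu_jI-M)^\dagger(ZR^*+RZ^*)\phi_j\quad\text{in }\HX.
\]
\item[(iii)] If the $\nu_j$ are distinct, then $\|\wt\eta_j-\eta_j\|=O_p(n^{-(\beta\wedge1/2)})$. Moreover, for every $\beta>0$,
\[
\sup_{x\in\X}\big|\bar\eta_j(x)-\{\eta_j(x)-E\eta_j(X)\}\big|=O_p(n^{-1/2}).
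\]
\end{enumerate}
\end{corollary}

For $\beta>1/2$ the rate $s_n$ is faster than $n^{-1/2}$. This is possible because the noise in $Y$ affects the choice of a basis of $\ran(\wt R)$ but, once the cells are found, not the space itself.

\subsection{Optimality of the rates}

Fix the kernels and $\alpha,\beta,d$. Let $\mathcal P(L)$ be the set of distributions that satisfy Assumptions \ref{a:dense}--\ref{a:rank}, have a complete central $\sigma$-field, and obey
\[
\|S\|\le L,\qquad\lambda_j\le Lj^{-\alpha}\ \text{ for all }j,\qquad\mu_d\ge L^{-2}.
\]

\begin{theorem}\label{thm:minimax}
The bounds $\|\wt R-R\|\hs=O_p(n^{-(\beta\wedge1/2)})$ and $\|P_{\wt R}-P_R\|=O_p(s_n)$ hold uniformly over $\mathcal P(L)$. Conversely, let $d=1$, $\alpha>1$ and $\beta>0$. There are kernels and constants $L,c>0$ such that, for all large $n$,
\[
\inf_T\sup_{P\in\mathcal P(L)}P\big(\|T-R\|\ge cn^{-(\beta\wedge1/2)}\big)\ge c,\qquad
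\inf_T\sup_{P\in\mathcal P(L)}P\big(\|T-P_R\|\ge cs_n\big)\ge c,
\]
where the infima are over all estimators.
\end{theorem}

In particular, all three regimes in \eqref{eq:sn} are sharp, and no estimator avoids the saturation at $\beta=1$. These are worst-case statements in which $P_X$, including its support, is unknown. Particular kernels and designs may allow faster rates.

\section{Convergence rate without the rank condition}\label{sec:free}

\subsection{Convergence rate of the sufficient predictors}

We now allow $R$ to have any rank, and we do not assume completeness. The integer $d$ is the number of sufficient predictors, in the following sense.

\begin{assumption}\label{a:link}
There are a compact set $K\subset\R^d$, a map $f:\X\to K$, and a $C^1$ map $h$ from a neighborhood of $K$ into $\HY$, such that $m=h\circ f$ on $\X$. The map $h$ is injective on $K$, and its derivative is injective at each point of $K$.
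\end{assumption}

By Lemma \ref{lem:m}, this gives $\G=\sigma\{f(X)\}$. Assumption \ref{a:rank} is the special case with $f=(\phi_1,\dots,\phi_d)$ and $h$ affine. Example \ref{ex:add} satisfies Assumption \ref{a:link} with $d=1$.

Generators of $\G$ can be rescaled at will, so a rate of convergence to them is meaningful only after a normalization.

\begin{definition}
A map $f^*:\Omega_X\to\R^d$ is a \emph{stable generator} if $f^*(X)$ is $\G$-measurable and
\begin{equation}\label{eq:stable}
D(x,x')\le|f^*(x)-f^*(x')|\qquad\text{for all }x,x'\in\X.
\end{equation}
\end{definition}

By \eqref{eq:stable} and Kirszbraun's extension theorem, $m=H\circ f^*$ on $\X$ for some 1-Lipschitz map $H:\R^d\to\HY$. Hence $\sigma\{f^*(X)\}=\G$.

The leading $d$ eigenfunctions need not generate $\G$ in this setting. One of them may be a function of the others, as \citet{luo} notes for a related method. In fact, no $d$ members of $\ran(R)$ need suffice. For example, if $m(X)$ is uniform on three quarters of a circle, then $d=1$, but no linear functional of $m(X)$ determines it. We therefore add a nonlinear step. The idea of parametrizing a manifold of embedded conditional distributions appears in the work of \citet{bittracher} on reaction coordinates.

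Put $N=\lfloor n/2\rfloor$ and, for $i\le N$,
\begin{equation}\label{eq:pairs}
\zeta_i=\{\Phi(X_{2i})-\Phi(X_{2i-1})\}/\sqrt2,\qquad
\chi_i=\{\Psi(Y_{2i})-\Psi(Y_{2i-1})\}/\sqrt2.
\end{equation}
With $q_\epsilon(t)=t^{-1}1\{t\ge\epsilon\}$ and $\epsilon=N^{-\alpha/(2\alpha\beta+\alpha+1)}$, define the spectral cut-off estimator
\[
\check R=q_\epsilon\Big(\frac1N\sum_{i=1}^N\zeta_i\otimes\zeta_i\Big)\,\frac1N\sum_{i=1}^N\zeta_i\otimes\chi_i.
\]
The following lemma is a direct consequence of \citet{bm}.

\begin{lemma}\label{lem:bm}
Under Assumption \ref{a:alpha}, $\|\check Rg-Rg\|=O_p(\rho_n)$ for each $g\in\HY$.
\end{lemma}

Fix an orthonormal basis $g_1,g_2,\dots$ of $\HY$. Let $z(x)$ and $\wh z(x)$ be the sequences with entries $(Rg_l)(x)$ and $(\check Rg_l)(x)$. Let $F_1,F_2,\dots$ list all maps into $\R^d$ whose components are polynomials in finitely many entries, with rational coefficients and no constant term. Let $\wh\jmath$ be the smallest $j\le n$ such that
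\begin{equation}\label{eq:test}
\wh D(X_i,X_{i'})\le|F_j\{\wh z(X_i)\}-F_j\{\wh z(X_{i'})\}|+\tau_n\qquad\text{for all }i,i'\le n,
\end{equation}
and set $\wh\jmath=1$ if there is none. Our estimator is $\wh f=F_{\wh\jmath}\circ\wh z$. Taking the first candidate compatible with the data is the principle of identification by enumeration \citep{gold}.

\begin{theorem}\label{thm:free}
Under Assumptions \ref{a:dense}--\ref{a:beta}, \ref{a:alpha} and \ref{a:link}, there is a nonrandom stable generator $f^*$, with an associated 1-Lipschitz map $H$, such that the following statements hold.
\begin{enumerate}
\item[(i)] $\sup_{x\in\Omega_X}|\wh f(x)-f^*(x)|=O_p(\rho_n)$ and $\sup_{x\in\X}\|m(x)-H\{\wh f(x)\}\|=O_p(\rho_n)$.
\item[(ii)] Suppose that $\HX$ is an algebra, with $\|uv\|\le C\|u\|\|v\|$. Then the components of $\wh f$ and $f^*$ lie in $\HX$, and $\|\wh f_j-f^*_j\|=O_p(\rho_n)$ for $j=1,\dots,d$.
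\item[(iii)] Under Assumption \ref{a:rank}, the list may be restricted to linear maps. The conclusion of (ii) then holds without the algebra condition.
\end{enumerate}
\end{theorem}

The algebra condition holds for Sobolev spaces of order greater than $p/2$ on $\R^p$ or the torus, and for their restrictions to subsets. It therefore covers the Laplace and Mat\'ern kernels, which are the standard kernels with polynomial eigenvalue decay.

\subsection{Optimality of the exponent}

Lower bounds for regression do not apply directly here, because an estimator is free to approach whichever generator is easiest to estimate. The next theorem shows that this freedom does not improve the exponent, even at a fixed distribution.

\begin{theorem}\label{thm:lower}
Consider Example \ref{ex:add} with $p\ge2$. For every sequence of $\HX$-valued estimators $T_n$ there is a nonconstant $f\in H^r$ such that
\[
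\limsup_{n\to\infty}P\Big\{\inf_{f^*}\|T_n-f^*\|\ge\rho_n(\log n)^{-4}\Big\}\ge\frac18,
\]
where the infimum is over all stable generators in $\HX$.
\end{theorem}

\section{Extension to functional data}\label{sec:fun}

In the functional GSIR of \citet{lisong}, $X$ and $Y$ take values in separable Hilbert spaces, and the kernels are defined on those spaces. Our upper bounds use only that $\Omega_X$ and $\Omega_Y$ are separable metric spaces. This ensures that the RKHSs are separable and that $P(X\in\X)=1$. Hence Theorems \ref{thm:main} and \ref{thm:free}, Corollary \ref{cor:pred} and the upper bounds in Theorem \ref{thm:minimax} hold for functional data with the same proofs.

\section{Concluding discussion}\label{sec:con}

Among models with a complete central $\sigma$-field, the rank of $R$ separates two different estimation problems. With finite rank, the noise in the response is parametric and the optimal rate is $n^{-(\beta\wedge1/2)}$. With infinite rank and a regular parametrization, $d$ generators can still be estimated, but in general only with the nonparametric exponent of $\rho_n$.

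Three limitations should be kept in mind. First, the fast rate belongs to the refitted estimator in the complete finite-rank case. We claim it neither for ordinary GSIR nor for incomplete models. Second, the detection of incompleteness in Theorem \ref{thm:main} is established at each fixed distribution, and no uniformity over nearly complete models is claimed. Third, Theorem \ref{thm:free} is also a statement at a fixed distribution. Its estimator is tuned using $\alpha$ and $\beta$, and the search in \eqref{eq:test} is not designed to be computationally efficient. An efficient method with the same guarantee would be of interest.

\appendix
\section*{Appendix}

\section{Proofs of results in Section \ref{sec:back}}\label{app:back}

\begin{proof}[Proof of Lemma \ref{lem:m}]
For $u\in\HX$ and $g\in\HY$,
\[
\cov\{u(X),g(Y)\}=\langle u,\Sigma Rg\rangle=\cov\{u(X),(Rg)(X)\}.
\]
Since $\HX$ is dense modulo constants, $E\{g(Y)\mid X\}-(Rg)(X)$ is constant. Comparing means gives $E\{g(Y)\mid X\}=\langle g,m(X)\rangle$, which is the first claim.

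Let $V$ be the $L_2$-closure of $\{c+\langle g,m(X)\rangle:c\in\R,\ g\in\HY\}$. Since $\HY$ is dense modulo constants, $E\{g(Y)\mid X\}\in V$ for every $g\in L_2(P_Y)$. Thus $\sigma\{m(X)\}$ is sufficient. Conversely, each $E\{g(Y)\mid X\}$ is measurable with respect to any sufficient $\sigma$-field. As $\HY$ is separable, so is $m(X)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:part}]
If $u\in\cran(\Sigma)$ and $u(X)$ is constant, then $\langle u,\Sigma u\rangle=0$, so $u=0$. Since $\ran(R)\subseteq\cran(\Sigma)$, the space $V$ of the preceding proof equals $\{c+u(X):c\in\R,\ u\in\ran(R)\}$ and has dimension $d+1$. It also equals $\{E[g(Y)\mid X]:g\in L_2(P_Y)\}$, and it is contained in $L_2(\G)$.

An element $W\in L_2(\G)$ is orthogonal to $V$ if and only if $E(W\mid Y)=0$. Hence $\dim L_2(\G)\ge d+1$, with equality if and only if $\G$ is complete. By Lemma \ref{lem:m}, this dimension is the number of points in the support of the law of $m(X)$, the two being infinite together. By continuity, that support is the closure of $m(\X)$. This proves the first two claims.

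In the complete case, $1_{A_l}(X)\in V$. This gives $u_l\in\ran(R)$ satisfying the first identity in \eqref{eq:rep} almost surely. Both sides are continuous on $\X$, so the identity holds throughout $\X$. Finally, $Rg$ and $\sum_l\langle m_l,g\rangle u_l$ belong to $\cran(\Sigma)$ and differ by a constant on $\X$. They are therefore equal.
\end{proof}

\begin{proof}[Verification of Example \ref{ex:sphere}]
The kernel $\kappa_X$ is universal, which gives Assumption \ref{a:dense} for $\HX$. It also implies that the mean embeddings of the $d+1$ uniform distributions are linearly independent. They are rotation invariant, so they span the space $\mathcal I$ of all functions that are constant on each sphere. Thus $\mathcal I\subseteq\HX$.

The operator $\Sigma$ commutes with rotations and so preserves $\mathcal I$. Since $E\{g(Y)\mid X=\cdot\}\in\mathcal I$, we have $\ran(\Sigma_{XY})\subseteq\Sigma\mathcal I$. The latter space is spanned by finitely many eigenfunctions with positive eigenvalues, so Assumption \ref{a:beta} holds for all $\beta$. Linear independence of the conditional laws gives $V=\{u(X):u\in\mathcal I\}$. Hence $R$ has rank $d$ and $\G$ is complete.
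\end{proof}

\begin{proof}[Verification of Example \ref{ex:add}]
Assumptions \ref{a:dense} and \ref{a:bdd} are standard for these kernels. The nonconstant trigonometric functions are eigenfunctions of $\Sigma$, with eigenvalues proportional to $(1+|k|^2)^{-s}$. So $\alpha=2s/p$, and $\Sigma^\beta$ is an isomorphism between the mean-zero subspaces of $H^s$ and $H^r$.

For $g\in\HY$, the function $G_g(y)=Eg(y+e)$ is smooth. Since $r>p/2$, the space $H^r$ is closed under composition with smooth functions. Thus $g\mapsto G_g\circ f-EG_g\{f(X)\}$ maps $\HY$ into $H^r$. It is bounded into $L_2$, and hence into $H^r$ by the closed graph theorem. Applying $\Sigma$ after this map gives $\Sigma_{XY}$, which proves Assumption \ref{a:beta}.

We have $m=h\circ f$ with $h(y)=E\Psi(y+e)$, and
\begin{equation}\label{eq:h}
\langle h(y),h(y')\rangle=3^{-1/2}e^{-(y-y')^2/6}.
\end{equation}
So $h$ is smooth and injective, with nonvanishing derivative. This gives Assumption \ref{a:link} and $\G=\sigma\{f(X)\}$. If $W\in L_2(\G)$ and $E(W\mid Y)=0$, then $E\{We^{itf(X)}\}e^{-t^2/2}=0$ for all $t$, so $W=0$. Hence $\G$ is complete. Since $m(\X)$ is infinite, Proposition \ref{prop:part} shows that the rank is infinite.
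\end{proof}

\section{Proofs of results in Section \ref{sec:root}}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Let $R_\epsilon=(\Sigma+\epsilon I)^{-1}\Sigma R$. Since $\|\Sigma\|\le1$, we have $\|R_\epsilon\|\le\|S\|$ and
\[
\|R_\epsilon-R\|=\|\epsilon(\Sigma+\epsilon I)^{-1}\Sigma^\beta S\|\le\epsilon^{\beta\wedge1}\|S\|.
\]
Moreover,
\[
\wh R_\epsilon-R_\epsilon=(\wh\Sigma+\epsilon I)^{-1}\{(\wh\Sigma_{XY}-\Sigma_{XY})-(\wh\Sigma-\Sigma)R_\epsilon\}.
\]
Each sample covariance is an average minus a tensor product of two averages. All three are averages of independent Hilbert space elements of norm at most one. So each covariance error has expected Hilbert--Schmidt norm at most $3n^{-1/2}$. With $\epsilon=n^{-1/4}$ this gives $E\|\wh R-R\|\le4(1+\|S\|)n^{-(\beta\wedge1)/4}$. Finally, $|\wh D-D|\le2\|\wh R-R\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
Put $k=\lfloor n/4\rfloor$ and $a=2/k\le16/n$. The vectors $\zeta_1,\dots,\zeta_{2k}$ in \eqref{eq:pairs} are independent and lie in $\ran(\wh\Sigma)$. They satisfy $E(\zeta_i\otimes\zeta_i)=\Sigma$ and $\|\zeta_i\|^2\le2$. Let $B_1$ and $B_2$ be the averages of $\zeta_i\otimes\zeta_i$ over the first $k$ and the last $k$ indices. Let $Q$ project onto the orthogonal complement of $\zeta_1,\dots,\zeta_k$. Then
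\[
QB_1=0,\qquad(I-\Pi_n)B_2=0,\qquad\|(I-\Pi_n)y\|\le\|Qy\|\ \text{ for all }y\in\HX.
\]

For fixed $y$, take $v=(\Sigma+aI)^{-1}y$. Then
\begin{align}
e_n(y)\le E\|Qy\|^2&\le E\|y-B_1v\|^2
\le\|y-\Sigma v\|^2+k^{-1}E\{\|\zeta_1\|^2\langle\zeta_1,v\rangle^2\}\nonumber\\
&\le a^2\|v\|^2+a\langle v,\Sigma v\rangle
=a\langle y,(\Sigma+aI)^{-1}y\rangle.\label{eq:one}
\end{align}
Since $a\lambda^{2\beta}/(\lambda+a)\le a^{2\beta\wedge1}$ for $0\le\lambda\le1$, part (i) follows.

As $\zeta_{k+1}$ is independent of $Q$, \eqref{eq:one} also gives
\[
E\|Q\zeta_{k+1}\|^2\le t,\qquad\text{where }t=\sum_j\min(a,\lambda_j).
\]
For any fixed $v$, conditioning on $Q$ now yields
\begin{equation}\label{eq:two}
e_n(\Sigma v)\le E\|Q(\Sigma-B_2)v\|^2
\le k^{-1}E\{\|Q\zeta_{k+1}\|^2\langle\zeta_{k+1},v\rangle^2\}\le at\|v\|^2.
\end{equation}

Let $w_j$ be the coordinates of $w$ along the eigenfunctions of $\Sigma$ with $\lambda_j>0$. Split $u$ according to whether $\lambda_j\le t$ or $\lambda_j>t$. Applying \eqref{eq:one} to the first part and \eqref{eq:two} to the second, we get
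\begin{equation}\label{eq:three}
e_n(u)\le2a\sum_jw_j^2\lambda_j^{2\beta-1}\min(1,t/\lambda_j).
\end{equation}
Because $\sum_j\lambda_j<\infty$, we have $t\to0$ as $n\to\infty$. For $\beta\ge1/2$, dominated convergence in \eqref{eq:three} proves (ii).

For $\beta\le1/2$, part (iii) follows from (i). For $\beta>1/2$ and $b=\beta\wedge1$, the right side of \eqref{eq:three} is at most $2at^{2b-1}\|w\|^2$. Splitting the sum defining $t$ at $j=a^{-1/\alpha}$ gives $t\le Ca^{1-1/\alpha}$. Hence $at^{2b-1}\le Cn^{-2b+(2b-1)/\alpha}=Cs_n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:pilot}, the event $\{\sup|\wh D-D|\le\tau_n\}$ has probability tending to one.

Suppose first that $\G$ is not complete. By Proposition \ref{prop:part} and continuity, there are $d+2$ open sets of positive probability whose mutual $D$-distances are positive. With probability tending to one, each contains a sample point and no two of these points are related by $\sim$. The procedure then stops at Step 1.

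Now let $\G$ be complete, and put $\Delta=\min_{l\ne l'}\|m_l-m_{l'}\|>0$. Let $\mathcal E_n$ be the event that $\sup|\wh D-D|\le\tau_n$ and that every cell contains a sample point. Then $P(\mathcal E_n)\to1$. Take $n$ so large that $2\tau_n<\Delta$. On $\mathcal E_n$, two points of $\X$ satisfy $\wh D\le\tau_n$ if and only if they lie in the same cell. This proves (i). From now on we work on $\mathcal E_n$ and number the classes as the cells, which does not change $\wt R$.

By \eqref{eq:rep}, $n^{-1}\sum_i\{\Phi(X_i)-\wh\mu_X\}1_{A_l}(X_i)=\wh\Sigma u_l$. Since $\wh\Sigma^\dagger\wh\Sigma=\Pi_n$, it follows that
\begin{equation}\label{eq:key}
\wt R=\sum_l\Pi_nu_l\otimes\wh m_l,\qquad
\wt R-R=\sum_lu_l\otimes(\wh m_l-m_l)-\sum_l(I-\Pi_n)u_l\otimes\wh m_l.
\end{equation}
We have $u_l\in\ran(\Sigma^\beta)$ and $\|\wh m_l\|\le1$. By Lemma \ref{lem:proj}, the last sum is $O_p(n^{-(\beta\wedge1/2)})$ in the Hilbert--Schmidt norm, and it is $o_p(n^{-1/2})$ if $\beta\ge1/2$.

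Let $\wh\pi_l$ be the sample proportion of $A_l$. Then
\begin{equation}\label{eq:means}
\sqrt n(\wh m_l-m_l)=\wh\pi_l^{-1}n^{-1/2}\sum_{i=1}^n1_{A_l}(X_i)U_i.
\end{equation}
The summands are bounded, centered and independent over $i$. They are uncorrelated over $l$, and have covariance $\pi_l\,\cov\{\Psi(Y)\mid X\in A_l\}$. By the central limit theorem in $\HY^{d+1}$, the variables \eqref{eq:means} converge jointly to $(\pi_l^{-1/2}Z_l)_l$. Substituting into \eqref{eq:key} proves (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pred}]
(i) By \eqref{eq:key}, $\ran(\wt R)\subseteq\Pi_n\ran(R)$, a space of dimension at most $d$. With probability tending to one, $\|\wt R-R\|<\mu_d^{1/2}$. Then $\wt R$ has rank at least $d$, so the inclusion is an equality. For two projections of the same finite rank, $\|P_{\wt R}-P_R\|=\|(I-P_{\wt R})P_R\|$. Since $\Pi_n\phi\in\ran(\wt R)$ for all $\phi\in\ran(R)$, we obtain
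\begin{equation}\label{eq:range}
\|P_{\wt R}-P_R\|^2\le\sum_{j=1}^d\|(I-\Pi_n)\phi_j\|^2.
\end{equation}
Now apply Lemma \ref{lem:proj}.

(ii) A simple isolated eigenvalue and its aligned unit eigenvector are differentiable functions of a self-adjoint operator in the operator norm. At $M$, the derivative of the eigenvector is $B\mapsto(\mu_jI-M)^\dagger B\phi_j$ \citep{kato}. We also have
\[
\wt R\wt R^*-M=(\wt R-R)R^*+R(\wt R-R)^*+(\wt R-R)(\wt R-R)^*.
\]
Both claims follow from Theorem \ref{thm:main} and the delta method.

(iii) On $\mathcal E_n$, we have $\wt\Gamma=\sum_l\wh\pi_l(\wh m_l-\wh\mu_Y)\otimes(\wh m_l-\wh\mu_Y)$, so $\|\wt\Gamma-\Gamma\|=O_p(n^{-1/2})$. The same rate holds for $\wt\nu_j$ and $\wt v_j$. Together with Theorem \ref{thm:main}(ii), this gives the first claim. For $x\in A_l$ we have $\wh\ell(x)=l$ and $\eta_j(x)-E\eta_j(X)=\nu_j^{-1/2}\langle v_j,m_l-\mu_Y\rangle$. The second claim thus follows from \eqref{eq:means}.
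\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Uniform upper bounds.} Let $P\in\mathcal P(L)$. Every $u\in\ran(R)$ can be written as $u=Rg=\Sigma^\beta w$, with $\|g\|\le L\|u\|$ and $\|w\|\le L^2\|u\|$. If $\|u\|=1$, Jensen's inequality for $\lambda\mapsto\lambda^{-2\beta}$ gives $\langle u,\Sigma u\rangle^{-2\beta}\le\|w\|^2\le L^4$. Hence $\|u\|^2\le L^{2/\beta}\var\{u(X)\}$ on $\ran(R)$. In particular, $\|u_l\|^2\le L^{2/\beta}\pi_l$.

For $x\in A_l$ and $x'\in A_{l'}$ with $l\ne l'$,
\[
1=u_l(x)-u_l(x')\le\|u_l\|\min\{2,\ L\|m_l-m_{l'}\|\}.
\]
So $\pi_l$ and $\Delta$ are bounded below uniformly over $\mathcal P(L)$. The vectors $w$ associated with the $u_l$ and the $\phi_j$ are uniformly bounded. It follows that $P(\mathcal E_n)\to1$ uniformly. Lemma \ref{lem:proj} and Markov's inequality then bound \eqref{eq:key}, \eqref{eq:means} and \eqref{eq:range} uniformly.

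\medskip
\emph{A family of designs.} Put $k=1$ if $\beta\le1/2$, and $k=\lfloor n^{1/\alpha}\rfloor$ otherwise. Let $q=k/n$ and $\gamma=1+1/k$. If $\beta\le1$, put $t=q^\beta$. If $\beta>1$, let $t$ be the smaller root of $t(1-\gamma qt)=q$, which lies in $[q,2q]$ for large $n$. In all cases $t/\sqrt k\asymp s_n$. We take $n$ so large that $q\le1/2$ and $c_0=1-\gamma t\in[0,1]$.

Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$. For $\omega\in\{-1,1\}^k$, define
\begin{gather*}
a_0=e_0,\qquad a_j=c_0e_0+e_1+\omega_je_{j+1}\quad(1\le j\le k),\\
v=e_1+\frac1k\sum_{j=1}^k\omega_je_{j+1},\qquad\theta_\omega=e_0+tv.
\end{gather*}
The vectors $a_0,\dots,a_k$ are linearly independent, with $\|a_j\|^2\le3$ and $\langle\theta_\omega,a_j\rangle=1$. Also $\|v\|^2=\gamma$. Let the random vector $a$ equal $a_0$ with probability $1-q$, and each other $a_j$ with probability $1/n$. With $\bar a=c_0e_0+v$, its second moment is
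\[
B=E(a\otimes a)=\{(1-q)e_0\otimes e_0+q\,\bar a\otimes\bar a\}+\frac1n\sum_{j=1}^k(a_j-\bar a)\otimes(a_j-\bar a).
\]
The term in braces acts on the plane spanned by $e_0$ and $v$. The last term is $1/n$ times a projection of rank $k-1$ that is orthogonal to this plane.

We claim that $\|B^{-\beta}\theta_\omega\|$ is bounded uniformly in $n$ and $\omega$, the inverse being taken on the plane. There $B$ has trace at most $3$ and determinant $(1-q)q\gamma\ge q/2$, so both eigenvalues are at least $q/6$. Moreover, $B(e_0-c_0v/\gamma)=(1-q)e_0$, so $\|B^{-1}e_0\|\le3$. For $\beta\le1$, it follows that
\[
\|B^{-\beta}\theta_\omega\|\le\|B^{-1}e_0\|^\beta+t(6/q)^\beta\|v\|\le3+6\sqrt2.
\]
For $\beta>1$, the choice of $t$ gives $B\theta_\omega=Ea=(1-\gamma qt)e_0+qv=(q/t)\theta_\omega$, with $q/t\ge1/2$. This proves the claim.

\medskip
\emph{The models.} Let $\mathcal A$ consist of all the $e_j$ and all the $a_j$, for all large $n$ and all $\omega$. The set $\Omega_X=\{-1,1\}\times\mathcal A$ is countable, and we identify it with $\mathbb N\subset\R$. Define $\kappa_X$ through the feature map $\Phi(\xi,a)=(\xi a,a)/\sqrt6$, so that $\HX\cong\ell_2\oplus\ell_2$. Let $\Omega_Y=\{-1,1\}$ and $\kappa_Y(y,y')=yy'$, so that $\HY\cong\R$. These kernels satisfy Assumption \ref{a:bdd} and do not depend on $n$.

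Let $X=(\xi,a)$, where $\xi$ is a fair sign independent of $a$, and let $E(Y\mid X)=\varrho\xi$ with $\varrho\in[1/2,3/4]$. Linear independence of the $a_j$ gives Assumption \ref{a:dense}. Direct calculation gives
\[
\Sigma=\tfrac16\{B\oplus\cov(a)\},\qquad R=\sqrt6\,\varrho\,(\theta_\omega,0).
\]
Thus $R$ has rank one and norm at least one. By the claim, Assumption \ref{a:beta} holds with $\|S\|$ uniformly bounded. The function $m$ takes two values on $\X$, so $\G$ is complete. Since $\cov(a)\le B$, the operator $\Sigma$ has rank at most $4k$, and at most four of its eigenvalues exceed $1/n\le k^{-\alpha}$. Hence $\lambda_j\le4^\alpha j^{-\alpha}$. All these models therefore lie in $\mathcal P(L)$ for some $L=L(\alpha,\beta)$.

\medskip
\emph{Lower bounds.} Take $\varrho=1/2$, and let $\omega$ be uniform and independent of the sampled indices, signs and responses. Let $J$ be the number of $j\in\{1,\dots,k\}$ for which $a_j$ is not sampled. Since $EJ=k(1-1/n)^n\ge k/4$ and $J\le k$, we have $P(J\ge k/8)\ge1/8$.

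Obtain $\omega'$ from $\omega$ by reversing these $J$ signs. Given the data, $\omega$ and $\omega'$ have the same distribution. On $\{J\ge k/8\}$,
\[
\|\theta_\omega-\theta_{\omega'}\|=2t\sqrt J/k\ge t/\sqrt{2k}.
\]
The two regression operators are then at distance at least $2cs_n$, for a suitable $c>0$. So are the two projections, because $P_R(e_0,0)=(\theta_\omega,0)/(1+\gamma t^2)$. Any estimator is at distance at least $cs_n$ from one of the two targets. Its error is therefore at least $cs_n$ with probability at least $1/16$ on average over $\omega$, and hence for some $\omega$. This proves the bound for $P_R$, and the bound for $R$ when $\beta\le1/2$.

For $\beta>1/2$, fix $\omega$ and compare $\varrho=1/2$ with $\varrho=1/2+n^{-1/2}$. The two operators differ by at least $n^{-1/2}$. The Kullback--Leibler divergence $\mathrm{KL}$ between the two sample laws is bounded in $n$. Every test has maximal error probability at least $e^{-\mathrm{KL}}/4$ \citep[Theorem 2.2]{tsybakov}, which gives the remaining bound.
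\end{proof}

\section{Proofs of results in Section \ref{sec:free}}

\begin{proof}[Proof of Lemma \ref{lem:bm}]
We use the following case of the upper bound in Section 3 of \citet{bm}. Let $(\zeta_i,w_i)$, $i\le N$, be independent, identically distributed and bounded, with $\zeta_i$ in a separable Hilbert space and $w_i$ real. Suppose that $E(w_i\mid\zeta_i)=\langle\theta,\zeta_i\rangle$, that $B=E(\zeta_i\otimes\zeta_i)$ has eigenvalues $O(j^{-\alpha})$ with $\alpha>1$, and that $\theta\in\ran(B^\beta)$. Then the spectral cut-off estimator with threshold $N^{-\alpha/(2\alpha\beta+\alpha+1)}$ satisfies $\|\wh\theta-\theta\|=O_p(\rho_N)$.

Apply this with $\zeta_i$ from \eqref{eq:pairs} and $w_i=\langle g,\chi_i\rangle$. Then $B=\Sigma$ and $\wh\theta=\check Rg$. By Lemma \ref{lem:m}, $\theta=Rg=\Sigma^\beta Sg$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
\emph{Existence of a polynomial generator.} Consider the set
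\[
\mathcal T=\Big\{\frac{h(y)-h(y')}{|y-y'|}:y,y'\in K,\ y\ne y'\Big\}\cup\{h'(y)v:y\in K,\ |v|=1\}.
\]
It is compact. Indeed, from any sequence of secants we can extract a subsequence along which $y$, $y'$ and $(y-y')/|y-y'|$ converge. If the first two limits differ, the secants converge to a secant. If they agree, the secants converge to some $h'(y)v$, because $h$ is $C^1$.

By Assumption \ref{a:link}, $0\notin\mathcal T$. Let $\Lambda$ be the largest norm on $\mathcal T$. The projections onto $\mathrm{span}(g_1,\dots,g_k)$ converge to the identity uniformly on $\mathcal T$. So for some $k$, the projection of $\mathcal T$ is bounded away from zero.

Write $(Rg_l)(x)=\langle g_l,m(x)\rangle+c_l$ with constants $c_l$, and put $h_k=(\langle g_l,h\rangle+c_l)_{l\le k}$. On $\X$, the first $k$ entries of $z$ equal $h_k\circ f$. The map $h_k$ has an injective derivative on $K$, and for some $c>0$,
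\begin{equation}\label{eq:bilip}
c|y-y'|\le|h_k(y)-h_k(y')|\le\Lambda|y-y'|\qquad(y,y'\in K).
\end{equation}

For each $y\in K$, the inverse function theorem gives a $C^1$ map $G_y$ on a neighborhood $W_y\subset\R^k$ of $h_k(y)$, such that $G_y\circ h_k$ is the identity near $y$. By \eqref{eq:bilip}, we may shrink $W_y$ so that $G_y\{h_k(y')\}=y'$ whenever $y'\in K$ and $h_k(y')\in W_y$. A partition of unity then gives a $C^1$ map $G:\R^k\to\R^d$ such that $G\circ h_k$ is the identity on $K$.

Polynomials with rational coefficients are dense in the $C^1$ norm on a closed ball containing $h_k(K)$. Choose such a polynomial map $F$ with $\|F'-G'\|\le1/(2\Lambda)$ on the ball, and drop its constant term. For $y,y'\in K$,
\[
|F\{h_k(y)\}-F\{h_k(y')\}|\ge\tfrac12|y-y'|\ge\frac{\|h(y)-h(y')\|}{2\Lambda}.
\]
Multiplying $F$ by an integer at least $2\Lambda$ gives a member $F_j$ of the list for which $F_j\circ z$ satisfies \eqref{eq:stable}. Let $j^*$ be the smallest index with this property, and put $f^*=F_{j^*}\circ z$. Since $z(X)$ is a function of $m(X)$, the map $f^*$ is a stable generator.

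\medskip
\emph{Selection.} The $\HX$-norm dominates the supremum norm, and polynomials are Lipschitz on bounded sets. So Lemma \ref{lem:bm} gives, for each fixed $j$,
\begin{equation}\label{eq:sup}
\sup_x|F_j\{\wh z(x)\}-F_j\{z(x)\}|=O_p(\rho_n).
\end{equation}
This error and $\sup|\wh D-D|$ are both $o_p(\tau_n)$. Hence $j^*$ satisfies \eqref{eq:test} with probability tending to one.

If $j<j^*$, then $F_j\circ z$ violates \eqref{eq:stable} at some pair of points of $\X$. By continuity, it does so by a fixed positive margin on a product of two open sets of positive probability. Both sets contain sample points with probability tending to one, so $j$ fails \eqref{eq:test} with probability tending to one. There are finitely many such $j$. Therefore $P(\wh\jmath=j^*)\to1$.

\medskip
\emph{Rates.} Part (i) follows from \eqref{eq:sup} with $j=j^*$ and the Lipschitz property of $H$. Under the algebra condition, a polynomial without constant term defines a map from a finite power of $\HX$ to $\HX$ that is Lipschitz on bounded sets. So (ii) follows from Lemma \ref{lem:bm}. Under Assumption \ref{a:rank}, $h$ is affine, so $G$ can be taken affine and $F$ linear. Linear maps are Lipschitz on powers of any $\HX$, which proves (iii).
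\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use a multiscale prior, as in the individual lower bounds for regression of \citet[Chapter 3]{gyorfi}. The additional step is to show that every stable generator reveals the parameters of the prior.

\medskip
\emph{The family.} For all $k\ge k_0$, with $k_0$ large, choose disjoint slabs in $[0,1]^p$ of widths $k^{-2}$. In the $k$th slab choose a family $\mathcal Q_k$ of $N_k\asymp k^{-2}2^{kp}$ disjoint open cubes of side $2^{-k}$, parallel to the axes. Fix a nonzero $\varphi\in C_c^\infty((0,1)^p)$. For $Q\in\mathcal Q_k$, let $\varphi_Q$ be $\varphi$ transported to $Q$ and multiplied by $k^{-2}2^{-kr}$. For $\omega_Q\in\{0,1\}$, put
\[
f_\omega(x)=\cos(2\pi x_1)+\sum_{k\ge k_0}\sum_{Q\in\mathcal Q_k}\omega_Q\varphi_Q(x).
\]
The $k$th inner sum has $H^i$-norm $O(k^{-2}2^{k(i-r)})$ for each integer $i\ge0$. By interpolation, its $H^r$-norm is $O(k^{-2})$. So $f_\omega\in H^r$, and $f_\omega$ is nonconstant if $k_0$ is large.

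\medskip
\emph{Reading $\omega$ from a generator.} Let $f^*\in\HX$ be any stable generator under $f_\omega$. It is continuous, and almost everywhere it equals a measurable function of $f_\omega$. Let $Q\in\mathcal Q_k$.

If $\omega_Q=0$, then $f^*$ depends only on $x_1$ in $Q$. Hence $\partial_2^sf^*=0$ on $Q$.

If $\omega_Q=1$, then $f^*$ depends only on $x_1$ in the part of $Q$ near its boundary. For $x\in Q$, let $x^0$ be the point obtained by lowering $x_2$ to the boundary of $Q$. The function $w(x)=f^*(x)-f^*(x^0)$ vanishes near that face. By \eqref{eq:stable} and \eqref{eq:h},
\[
|w(x)|\ge\|h\{f_\omega(x)\}-h\{f_\omega(x^0)\}\|\ge c|\varphi_Q(x)|.
\]
Applying the one-dimensional Poincar\'e inequality $s$ times in the variable $x_2$ gives
\[
\|\partial_2^sf^*\|_{L_2(Q)}\ge2^{ks}\|w\|_{L_2(Q)}\ge2\delta_k,\qquad
\delta_k=c'k^{-2}2^{k(s-r-p/2)}.
\]
The constant $c'>0$ does not depend on $k$, $Q$, $\omega$ or $f^*$.

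Define $\wh\omega_Q=1\{\|\partial_2^sT_n\|_{L_2(Q)}\ge\delta_k\}$, and let $J_k$ count the $Q\in\mathcal Q_k$ with $\wh\omega_Q\ne\omega_Q$. On each such cube, $\|\partial_2^s(T_n-f^*)\|_{L_2(Q)}\ge\delta_k$. Summing over the cubes gives
\begin{equation}\label{eq:ham}
\inf_{f^*}\|T_n-f^*\|\ge c''\delta_k\sqrt{J_k}.
\end{equation}

\medskip
\emph{Testing.} Let the $\omega_Q$ be independent fair bits, and take $n=n_k=\lceil2^{k(2r+p)}\rceil$. The sample laws for two values of $\omega$ that differ at a single $Q\in\mathcal Q_k$ have Kullback--Leibler divergence $n_k\|\varphi_Q\|_{L_2}^2/2=O(k^{-4})$. By Pinsker's inequality, $P(\wh\omega_Q\ne\omega_Q)\ge1/4$ for all large $k$, under the joint law of $\omega$ and the data. Hence $P(J_k\ge N_k/8)\ge1/8$.

By the reverse Fatou lemma, there is a fixed $\omega$ with $\limsup_kP_\omega(J_k\ge N_k/8)\ge1/8$. On the event $\{J_k\ge N_k/8\}$, the right side of \eqref{eq:ham} is at least a constant times $k^{-3}2^{-k(r-s)}$. Finally,
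\[
\frac{r-s}{2r+p}=\frac{\alpha\beta}{2\alpha\beta+\alpha+1},
\]
so $2^{-k(r-s)}\asymp\rho_{n_k}$. Since $k\asymp\log n_k$, the bound exceeds $\rho_{n_k}(\log n_k)^{-4}$ for all large $k$.
\end{proof}

\end{document}
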